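# How many outliers can a deep ReLU network withstand?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness guarantees of Fan, Gu and Zhou for deep ReLU regression concern networks whose output is truncated during training. We study how far they extend without truncation. For width $N\ge3$ and depth $L\ge2$, let $V=N^2L^2\log(NL)$. For each sample size $n\gtrsim V$, we construct a covariate density under which $O(V)$ corrupted responses force an error of constant order on every near-minimizer of every even convex loss. Under this design, with Student noise and no corruption, the same failure has probability at least $\exp(-CV\log n)$. At this confidence level the truncated Huber estimator is nearly minimax, while the untruncated one has no vanishing error bound.

Conversely, suppose that $N\ge16$, the design has no atoms, and the noise has a bounded conditional moment. Then even least squares withstands $cN^2L$ arbitrary responses and obeys an error bound with failure probability $O(e^{-cN^2L})$. At bounded depth the two thresholds agree up to logarithms. A bounded redescending loss has no such threshold. The lower bound rests on the rigidity of a sawtooth that uses every linear piece available to the architecture.

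**Keywords**: Breakdown point, Heavy tails, Huber loss, Deviation bounds, Linear pieces of ReLU networks.

## 1 Introduction

Suppose that we observe $n$ independent copies of $(X,Y)$, where $Y=f_0(X)+\varepsilon$, and estimate $f_0$ by minimizing an empirical loss over ReLU networks of width $N$ and depth $L$. With light-tailed noise, least squares adapts to compositional structure in $f_0$ (Kohler and Langer, 2021).

Fan, Gu and Zhou (2024), henceforth FGZ, developed the heavy-tailed theory. They obtained polynomial deviation bounds for least squares and exponential ones for the Huber loss. In particular, let the noise be conditionally symmetric with a bounded conditional first moment. Their Huber estimator then satisfies, for every design and every $D\ge1$,

$$
\mathbb P\Big\{\|\hat f-f_0\|_2\ge CD\Big(\delta_{\mathtt a}+\sqrt{V\log n/n}\Big)\Big\}\lesssim \exp(-D^2V\log n/C).\tag{1.1}
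$$

Here $V=N^2L^2\log(NL)$, and $\delta_{\mathtt a}$ is the approximation error.

That estimator has two safeguards. Its loss is Lipschitz, and its output is truncated at a known level before the loss is evaluated. The second looks like a technical convenience, and a regression network with the usual linear output layer does not have it. This leads us to ask:

> *Does a robust loss alone make a deep ReLU network robust? If not, how many outliers, and what confidence level, can the network tolerate?*

### 1.1 Related Works

**Deep regression with heavy tails.** Shen et al. (2021) and FGZ analyze robust losses over uniformly bounded networks. Ding, Li and Xue (2025) extend the FGZ deviation bounds to large Huber parameters and to infinite variance, again for uniformly bounded networks. The deviation term in their sub-Gaussian bound grows with the Huber parameter, so it does not cover least squares. For least squares over general classes, see Han and Wellner (2019) and Kuchibhotla and Patra (2022).

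**Breakdown and leverage.** In linear regression, convex M-estimators can be ruined by outlying responses at leverage points, and their breakdown is tied to their tail behavior (He et al., 1990; Ellis and Morgenthaler, 1992). We use both ideas. The linear examples do not transfer directly, because a network can bend to meet a leverage point without moving elsewhere.

For networks, Werner (2022) adapts the regression breakdown point. Okuno and Yagishita (2023) prevent functional breakdown by trimming and regularization, and Ghosh and Jana (2026) obtain an asymptotic breakdown point for a divergence-based loss. We know of no earlier result that places the breakdown of convex-loss minimizers at the size of the network.

**Counting linear pieces.** Telgarsky (2016) used sawtooth functions to separate depths. Serra, Tjandraatmadja and Ramalingam (2018) found the exact maximal number of pieces of a univariate network. Our sawtooth is a version of their extremal construction, and our contribution is its statistical use.

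### 1.2 Our contributions

**No convex loss can replace truncation.** For $N\ge3$, $L\ge2$ and $n\gtrsim V$, Theorem 4.1 constructs a design that depends on $n$ and on the architecture. Under this design, with $\|f_0\|_\infty\le1/2$ and independent Student noise,

$$
\mathbb P\big\{\text{every untruncated near-minimizer has error at least }1/6\big\}\ge\exp(-CV\log n).\tag{1.2}
$$

One event serves for all even convex losses, with or without moderate weight decay. Truncating the network after training does not help. Hence (1.1) fails without truncation, already for a large constant $D$. If $O(V)$ responses may be corrupted, the failure occurs with high probability.

**The cost of outliers of a given size.** Take a loss $\rho$ of Huber type (Definition 2.1), convex or not. In the worst case over designs without atoms, $k\gtrsim V$ outliers of size $A\ge1$ cost an untruncated network $\min\{1,k\rho(A)/n\}$ in squared error, up to a logarithm (Theorems 3.1 and 4.2). Within this family, exactly the bounded losses escape breakdown.

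**Below the threshold, even least squares is stable.** For designs without atoms and $N\ge16$, Theorem 3.1 shows that minimizers absorb $cN^2L$ arbitrary outliers. At bounded depth, the outlier count and the exponent in (1.2) are therefore sharp up to logarithms. For such designs and depths, the theorem also upgrades the polynomial failure probability of FGZ's own least squares estimator to an exponentially small one. Proposition 4.1 shows where this improvement stops.

### 1.3 Organization

Section 2 defines the estimators. Section 3 gives the upper bounds, and Section 4 gives the lower bounds and the construction behind them. Section 5 lists what remains open. Proofs are in the appendices.

### 1.4 Notations

The dimension $d$ is fixed. Constants $c$ and $C$, and those hidden in $\lesssim$, depend only on $d$ unless stated otherwise. We write $\mu$ for the law of $X$, $\|\cdot\|_2$ for the $L_2(\mu)$ norm, and $\mathbb P_n$ for the sample average. Results of FGZ are numbered as in their arXiv version.

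## 2 Setup and Methodology

Let $X\in[0,1]^d$ and $\|f_0\|_\infty\le1$. Let $\mathcal F(L,N)$ be the class of fully connected networks with $L$ hidden layers of width $N$, activation $\sigma(u)=\max\{u,0\}$, and an affine output. Put

$$
W=N^2L,\qquad V=N^2L^2\log(NL).
$$

For $L\ge2$ the number of parameters is of order $W$. The pseudo-dimension is at most $CV$ (Bartlett et al., 2019).

Let $T_M$ be the projection onto $[-M,M]$, with $T_\infty$ the identity. For a loss $\rho$, define

$$
\hat{\mathcal R}(f)=\frac1n\sum_{i=1}^n\rho\big(Y_i-f(X_i)\big),\qquad
\mathcal S_{\rho,M}(\delta)=\Big\{f\in T_M\mathcal F(L,N):\hat{\mathcal R}(f)\le\inf_{T_M\mathcal F(L,N)}\hat{\mathcal R}+\delta^2\Big\}.
$$

Training is *truncated* if $M=1$, as in FGZ, and *untruncated* if $M=\infty$. In both cases we measure

$$
\operatorname{err}(f)=\|T_1f-f_0\|_2 .
$$

Since $\operatorname{err}(f)\le\|f-f_0\|_2$, our lower bounds also apply to the raw output. When responses are corrupted, $\hat{\mathcal R}$ uses the corrupted values. Covariates are never corrupted.

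**Definition 2.1** (Losses).

(a) A *convex loss* is an even convex function $\rho:\mathbb R\to\mathbb R$ with $\rho(0)=0<\rho(1)$.

(b) A loss is of *Huber type*, with parameter $\tau\in[8,\infty]$, if it is even, $\rho(0)=0$, and $\psi=\rho'$ has three properties: $\psi$ is 1-Lipschitz; $\psi(u)=u$ for $|u|\le\tau$; and $\psi(u)/u$ is nonnegative and nonincreasing on $(0,\infty)$.

Family (b) contains the squared loss and the Huber loss. It also contains Hampel's redescending loss, given by $\psi(u)=\min\{u,(2\tau-u)_+\}$ for $u\ge0$, which is bounded by $\tau^2$. We write $\rho(\infty)=\sup\rho$.

For a loss of Huber type, $\rho(u)/u^2=\int_0^1s\,\frac{\psi(su)}{su}\,ds$ is nonincreasing in $u>0$. Consequently,

$$
\rho(u)\le u^2/2,\qquad \rho(u/8)\ge\rho(u)/64,\qquad \sqrt{\rho(u+v)}\le\sqrt{\rho(u)}+\sqrt{\rho(v)}.\tag{2.1}
$$

## 3 Statistical Analysis

**Condition 1.** The design $\mu$ has no atoms, $\mathbb E[\varepsilon|X]=0$, and $\mathbb E[|\varepsilon|^p|X]\le1$ for some $p\ge1$.

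Throughout, $k_0=W/2200$. We have not optimized numerical constants.

### 3.1 A generic upper bound

**Theorem 3.1** (Networks absorb outliers). *Assume Condition 1. Let $N\ge16$, $L\ge2$, $n\ge3$ and $M\in\{1,\infty\}$, and let $\rho$ be of Huber type. Choose $B\in[8,\infty]$ with $n\mathbb P(|\varepsilon|>B)\le k_0$ and $\rho(B)<\infty$. Set*

$$
\kappa=\begin{cases}\sqrt{\rho(B)},&M=1,\\ \rho(B),&M=\infty,\end{cases}
\qquad
\delta_{\mathtt a}=\inf_{f\in\mathcal F(L,\lfloor N/2\rfloor)}\|f-f_0\|_\infty,
\qquad
\delta_{\mathtt b}=(\tau\wedge B)^{1-p}.
$$

*If the noise is conditionally symmetric, set $\delta_{\mathtt b}=0$ instead.*

*For each $t>0$, the following holds with probability at least $1-2e^{-t}-e^{-k_0/3}1\{B<\infty\}$. After any replacement of at most $k$ responses by values of magnitude at most $A\le\infty$, every $f\in\mathcal S_{\rho,M}(\delta_{\mathtt{opt}})$ satisfies*

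$$
\operatorname{err}(f)^2\lesssim\delta_{\mathtt a}^2+\delta_{\mathtt b}^2+\delta_{\mathtt{opt}}^2+\kappa\,\frac{V\log n+t}{n}+\Delta,
\qquad
\Delta=\begin{cases}0,&k\le k_0,\\ k\{\kappa+\rho(A)\}/n,&k>k_0.\end{cases}
$$

FGZ use thin spikes to show that networks are vulnerable. The proof of Theorem 3.1 uses spikes for the opposite purpose. A minimizer must compete with a network that fits the largest outliers as well as possible at no cost elsewhere. It therefore cannot buy a better fit to those outliers by giving up the other observations. The spikes act as the free parameters of a mean-shift outlier model (She and Owen, 2011).

### 3.2 Convergence rates

Let $f_0$ belong to a hierarchical composition model. That is, $f_0$ is built in a fixed number of levels from $r$-variate $\beta$-Hölder functions with bounded Hölder norms, where $(\beta,r)$ ranges over a fixed finite set and $\beta\ge1$. Put $\gamma=\min\beta/r$.

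By Proposition 3.3 of FGZ, there is a fixed depth $L_0$ at which $\delta_{\mathtt a}\lesssim(N/\log N)^{-2\gamma}$. (The truncation in that proposition can be implemented by one extra layer.) Constants in this subsection also depend on the model and on $p$.

**Corollary 3.1.** *Assume Condition 1, and choose one of the following estimators whose exponent $\nu$ is positive:*

- *truncated least squares, with $\nu=1-1/p$;*
- *untruncated least squares, with $\nu=1-2/p$;*
- *the untruncated Huber estimator with $\tau=8$, under conditionally symmetric noise, with $\nu=1-1/p$;*
- *the untruncated Hampel estimator with $\tau=8$, under conditionally symmetric noise, with $\nu=1$.*

*Let $L=L_0$, $W\asymp n^{\nu/(2\gamma+\nu)}$ and $r_n=n^{-\gamma\nu/(2\gamma+\nu)}$. For large $n$, with probability at least $1-3e^{-k_0/3}$, every $f\in\mathcal S_{\rho,M}(r_n)$ has $\operatorname{err}(f)\lesssim r_n\log^Cn$. This remains true if up to $k_0$ responses are replaced arbitrarily.*

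**Remark 3.1.** The first case has the rate of FGZ's Theorem 3.3, up to logarithms. Their failure probability at $D$ times the rate is of order $D^{-2p}$, whereas ours is exponentially small in a power of $n$. Some assumption on the design is needed for this, since under a point mass the estimator is a truncated sample mean.

## 4 Lower Bounds under Heavy-tailed Noise

### 4.1 Main results

For a network $f_\theta$ with parameters $\theta$, let $\Omega(\theta)$ be the sum of the squared entries of its weight matrices. Biases are not penalized.

**Definition 4.1.** A sample is *ruinous* if the following holds for every convex loss $\rho$ and every $\lambda\in[0,\rho(1)]$. Each $\theta$ that minimizes $\hat{\mathcal R}(f_\theta)+\lambda\Omega(\theta)$ over the architecture $(L,N)$, to within $\rho(1)$, has $\operatorname{err}(f_\theta)\ge1/6$.

On a ruinous sample, it does not help to choose the convex loss or $\lambda$ from the data. Below, $c_1\ge16$ is a constant depending only on $d$.

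**Theorem 4.1** (Breakdown of all convex losses). *Let $N\ge3$, $L\ge2$ and $n\ge k=\lceil c_1V\rceil$. There is a design with a Lebesgue density, depending only on $(d,N,L,n)$, for which the following hold whenever $\|f_0\|_\infty\le1/2$ and $\mathbb E|\varepsilon|\le1$.*

1. *With probability at least $1-3e^{-k/c_1}-2/n$, the sample can be made ruinous by replacing at most $k$ responses.*
2. *Suppose that $\varepsilon$ is independent of $X$ and has a density bounded below by $a(1+|u|)^{-q}$ for some $a,q>0$. Then the uncorrupted sample is ruinous with probability at least $\exp(-c_2V\log n)$, where $c_2$ depends only on $(d,a,q)$.*

**Remark 4.1.** Take $f_0=0$ and scaled Student noise with more than $p$ degrees of freedom, and let $V\log n=o(n)$. This model satisfies the assumptions of (1.1), of Theorem 3.1 and of Theorem 4.1 at once. For a large constant $D$, the right side of (1.1) is smaller than $\exp(-c_2V\log n)$, while its error threshold tends to zero. Truncation therefore cannot be removed from (1.1), or from Theorem 3.4 of FGZ, however large $p$ is.

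The next theorem tracks the size of the outliers and covers nonconvex losses.

**Theorem 4.2** (The cost of $k$ outliers). *Let $N\ge3$, $L\ge2$, $c_1V\le k\le n$ and $1\le A<\infty$. Let $\rho$ be of Huber type, and put*

$$
\delta^2=\min\{1,\,k\rho(A)/n\}.
$$

*Take $f_0=0$ and $\varepsilon=0$. There is a design with a Lebesgue density such that the following holds with probability at least $1-3e^{-k/c_1}$. One can replace at most $k$ responses by values in $[-A,A]$ so that every $f\in\mathcal S_{\rho,\infty}(2^{-8}\delta)$ has $\operatorname{err}(f)\ge2^{-11}\delta$.*

Theorem 3.1 with $B=8$ matches this bound up to a logarithm, and up to a constant once $k\rho(A)\ge V\log n$. Letting $A$ grow shows that $\lceil c_1V\rceil$ outliers break every unbounded loss of Huber type, even one of logarithmic growth.

Truncated least squares has the same threshold for a simpler reason, and under every design.

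**Proposition 4.1.** *Let $n\ge\lceil c_1V\rceil$, let $\mu$ be arbitrary, and let $f_0$ and $\varepsilon$ be as in Theorem 4.1(2). For the squared loss, with probability at least $\exp(-c_2V\log n)$, every $f\in\mathcal S_{\rho,1}(1)$ has $\operatorname{err}(f)\ge1/6$.*

Finally, at bounded depth the untruncated stochastic error behind Corollary 3.1 is sharp up to logarithms, in the weaker sense used by FGZ. The proof is their construction with taller spikes.

**Proposition 4.2.** *Let $N\ge16$, $L\ge2$, $k_0\le n$ and $p\ge1$, and let $\rho$ be of Huber type. Take $\mu$ uniform and $f_0=0$, and put*

$$
\delta^2=\min\big\{1,\,(k_0/n)\,\rho\big((n/k_0)^{1/p}\big)\big\}.
$$

*There is symmetric noise, independent of $X$ and with $\mathbb E|\varepsilon|^p=1$, such that with probability at least $1-2e^{-k_0/8}$ some $f\in\mathcal S_{\rho,\infty}(\delta)$ has $\hat{\mathcal R}(f)\le\hat{\mathcal R}(f_0)$ and $\operatorname{err}(f)\ge\delta/2$.*

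### 4.2 Ideas behind the lower bound

To break every minimizer, we must rule out that the network fits the outliers with harmless spikes. Capacity estimates with unspecified constants seem too coarse for this. We use the number of linear pieces along a line, whose maximum is exactly $(N+1)^L$.

We place the outliers on a very tall sawtooth with that many pieces. The clean covariates lie close to its zeros, so following the sawtooth costs little on the clean data. A minimizer must therefore fit the outliers.

Although there are exponentially many teeth, a VC argument shows that a network that fits $O(V)$ random points of the sawtooth follows most of them. This uses up nearly all of its breakpoints. The network is then affine and steep across most of the zeros, which is where the clean data lie.

### 4.3 A rigid sawtooth

Let $K=(N+1)^L$.

**Lemma 4.1** (cf. Serra et al., 2018). *Along any line, a member of $\mathcal F(L,N)$ has at most $K-1$ breakpoints.*

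*If $N\ge3$, there is $w\in\mathcal F(L,N)$ that depends only on $x_1\in[0,1]$ and has $K$ affine pieces, each mapping onto $[-1,1]$. For every $A>0$, the function $Aw$ has a parametrization with $\Omega\le64(L+1)N^4A^{2/(L+1)}$.*

For $0<\eta\le1$, define a law $Q_\eta$ on $[0,1]^d$ as follows. Choose one of the $K$ pieces uniformly, draw $s$ uniformly from $[-\eta,\eta]$, and let $x_1$ be the point of that piece where $w=s$. Draw the remaining coordinates uniformly and independently. This law has a Lebesgue density.

Given $A>0$, say that $f$ *misses* $x$ if $|f(x)-Aw(x)|>A/8$.

**Theorem 4.3** (Rigidity). *Let $N\ge3$, $A>0$ and $0<\eta\le1/2$. Every $f\in\mathcal F(L,N)$ satisfies*

$$
Q_\eta\big(|f|\ge A\eta/4\big)\ge\frac12-8\,Q_1\{x:f\text{ misses }x\}.
$$

### 4.4 The overall picture

Table 1 summarizes the results for composition models at depth $L_0$, under Condition 1 and symmetric noise.

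| Loss | Training | Confidence $1-e^{-cW}$ | Confidence $1-e^{-CV\log n}$ |
|---|---|---|---|
| Huber (FGZ) | truncated | $\nu=1$ | $\nu=1$ |
| Squared | truncated | $\nu=1-1/p$ | no vanishing bound |
| Huber | untruncated | $\nu=1-1/p$ | no vanishing bound |
| Squared | untruncated | $\nu=1-2/p$ | no vanishing bound |
| Hampel | untruncated | $\nu=1$ | $\nu=1$ |

*Table 1: Worst-case guarantees over designs without atoms. An entry $\nu>0$ denotes the upper bound $n^{-\gamma\nu/(2\gamma+\nu)}$, up to logarithms. The last entry is Theorem 3.1 with $B=\infty$ and $t\asymp V\log n$.*

## 5 Conclusion

In the worst case over designs without atoms, an untruncated network of bounded depth withstands about as many outliers as it has parameters. Up to a logarithm, this number is the same for the Huber loss and for least squares. Truncation during training, or a bounded loss, extends the deviation bounds beyond that level, and no convex loss can do so alone.

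The results have three limitations.

- The design in Theorems 4.1 and 4.2 is tailored to $n$ and the architecture, and its density is not bounded uniformly in $n$. The uniform design remains open.
- For growing depth, our two outlier counts differ by a factor of order $L\log(NL)$.
- At constant confidence and without corruption, Proposition 4.2 concerns some approximate minimizer. We do not know whether exact untruncated minimizers do better there.

## A Proofs for Section 3

### A.1 Auxiliary lemmas

**Lemma A.1** (Spikes). *Let $N\ge16$ and $L\ge2$. Let $x_1,\dots,x_n\in[0,1]^d$ be distinct, and let $O$ be a set of at most $3k_0$ indices. Some $s\in\mathcal F(L,\lfloor N/2\rfloor)$ takes any prescribed values at the $x_i$ with $i\in O$, vanishes at the other $x_i$, and vanishes on at least half of the cube.*

*Proof.* By Theorem 3.1 of Daubechies et al. (2022), networks of width $N'\ge8$ and depth $L\ge2$ represent every continuous piecewise affine function on $[0,1]$ with at most

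$$
\lfloor(N'-2)/6\rfloor\,(N'-2)\,\lfloor L/2\rfloor
$$

breakpoints. The three factors are at least $N'/13$, $3N'/4$ and $L/3$. For $N'=\lfloor N/2\rfloor\ge8N/17$, their product is at least $W/235\ge9k_0$.

Choose a nonconstant affine map from the cube into $[0,1]$ that separates the $x_i$. Compose it with a sum of $|O|$ sufficiently narrow hat functions, each of which has at most three breakpoints. ∎

In the setting of Theorem 3.1, put $\bar\rho=\min\{\rho,4\rho(B)\}$. For $f\in T_M\mathcal F(L,N)$, write $u=f(x)-f_0(x)$ and

$$
h_f(x,\varepsilon)=\{\bar\rho(\varepsilon-u)-\rho(\varepsilon)\}\,1\{|\varepsilon|\le B\}.
$$

By (2.1), $\sqrt{\bar\rho}$ is subadditive, and

$$
\bar\rho(\varepsilon-u)=\rho(\varepsilon-u)\quad\text{if }|\varepsilon|\le B\text{ and }|u|\le4.\tag{A.1}
$$

**Lemma A.2.** *We have $|h_f|\le8\kappa$, and*

$$
\mathbb E[h_f^2|X=x]\le16\kappa\bar\rho(u),\qquad \mathbb E[h_f|X=x]\ge\bar\rho(u)/4-2\delta_{\mathtt b}^2 .
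$$

*If $|u|\le4$, then also $\mathbb E[h_f|X=x]\le u^2+\delta_{\mathtt b}^2$.*

*Proof.* All expectations are conditional on $X=x$. Subadditivity gives

$$
|h_f|\le\Big\{\bar\rho(u)+2\sqrt{\rho(\varepsilon)\bar\rho(u)}\Big\}\,1\{|\varepsilon|\le B\}.\tag{A.2}
$$

If $M=1$, then $\bar\rho(u)\le2$. For both values of $M$ we therefore have

$$
\bar\rho(u)\le4\kappa,\qquad \rho(B)\bar\rho(u)\le4\kappa^2,\qquad \sqrt{\rho(B)}\le\kappa .
$$

Hence $|h_f|\le8\kappa$. Since $\mathbb E\sqrt{\rho(\varepsilon)}\le\mathbb E|\varepsilon|/\sqrt2\le1/\sqrt2$,

$$
\mathbb Eh_f^2\le2\bar\rho(u)^2+8\bar\rho(u)\sqrt{\rho(B)}\le16\kappa\bar\rho(u).
$$

*Case $|u|\le4$.* The remainder $\rho(\varepsilon-u)-\rho(\varepsilon)+u\psi(\varepsilon)$ lies in $[-u^2/2,u^2/2]$. It equals $u^2/2$ when $|\varepsilon|\le4$, which has probability at least $3/4$. Its expectation over $\{|\varepsilon|\le B\}$ thus lies in $[u^2/4,u^2/2]$.

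Because $\mathbb E\varepsilon=0$ and $\psi(\varepsilon)$ lies between $0$ and $\varepsilon$,

$$
\big|\mathbb E\,\psi(\varepsilon)1\{|\varepsilon|\le B\}\big|\le\mathbb E\,|\varepsilon|1\{|\varepsilon|>\tau\wedge B\}\le(\tau\wedge B)^{1-p}.
$$

The left side vanishes under symmetry. By (A.1),

$$
u^2/4-|u|\delta_{\mathtt b}\le\mathbb Eh_f\le u^2/2+|u|\delta_{\mathtt b}.
$$

Both claims follow, since $\bar\rho(u)=u^2/2$.

*Case $|u|>4$.* Now $\bar\rho(u)\ge8$. On $\{|\varepsilon|\le B\}$, which has probability at least $7/8$, subadditivity gives $h_f\ge\bar\rho(u)-2\sqrt{\bar\rho(u)\rho(\varepsilon)}$. Hence

$$
\mathbb Eh_f\ge\tfrac78\bar\rho(u)-\sqrt{2\bar\rho(u)}\ge\tfrac38\bar\rho(u).\qquad∎
$$

We also use the following standard localization bound. It is Theorem 3.3 of Bartlett, Bousquet and Mendelson (2005), combined with the entropy calculation in their Corollary 3.7.

**Lemma A.3.** *Let $\mathcal H$ be a class of $[-1,1]$-valued functions with $\mathbb EH^2\le12\,\mathbb EH$ for all $H\in\mathcal H$. Suppose that, for some $v\ge1$, its $L_2(Q)$ covering numbers at radius $\epsilon$ are at most $(e/\epsilon)^v$ for all probability measures $Q$ and all $0<\epsilon\le1$. Then, for $n\ge3$, with probability at least $1-e^{-t}$,*

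$$
\mathbb EH\le2\,\mathbb P_nH+C(v\log n+t)/n\qquad\text{for all }H\in\mathcal H.
$$

### A.2 Proof of Theorem 3.1

Choose $f^\circ\in\mathcal F(L,\lfloor N/2\rfloor)$ with $\|f^\circ-f_0\|_\infty\le\delta_{\mathtt a}+1/n\le2$. Put $f^*=T_Mf^\circ$, which obeys the same bound. The functions $h_f$ are always evaluated at the uncorrupted pairs $(X_i,\varepsilon_i)$.

**Step 1. Concentration.** Let $H_f=(h_f+3\delta_{\mathtt b}^2)/(11\kappa)$. Since $\delta_{\mathtt b}\le1\le\kappa$, Lemma A.2 gives $|H_f|\le1$ and

$$
11\kappa\,\mathbb EH_f\ge\tfrac14\mathbb E\bar\rho(u)+\delta_{\mathtt b}^2,\qquad
(11\kappa)^2\,\mathbb EH_f^2\le32\kappa\,\mathbb E\bar\rho(u)+18\delta_{\mathtt b}^2.\tag{A.3}
$$

It follows that $\mathbb EH_f^2\le12\,\mathbb EH_f$.

To bound the covering numbers, write $h_f=h_f^++h_f^-$, where

$$
h_f^\pm=\{\bar\rho((\varepsilon-u)_\pm)-\rho(\varepsilon_\pm)\}\,1\{|\varepsilon|\le B\}.
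$$

Each part satisfies (A.2). For fixed $(x,\varepsilon)$, each is a continuous monotone function of the network output. Both classes $\{h_f^\pm\}$ are therefore bounded by $8\kappa$ and have pseudo-dimension at most $CV$. By Theorem 2.6.7 of van der Vaart and Wellner (1996), Lemma A.3 applies with $v\lesssim V$.

Together with Bernstein's inequality for $H_{f^*}$, this shows that with probability at least $1-2e^{-t}$,

$$
\mathbb EH_f\le2\,\mathbb P_nH_f+C\,\frac{V\log n+t}n\ \text{ for all }f,\qquad
\mathbb P_nH_{f^*}\le2\,\mathbb EH_{f^*}+\frac{Ct}n.\tag{A.4}
$$

Let $O_0=\{i:|\varepsilon_i|>B\}$. By Chernoff's bound, $|O_0|\le2k_0$ with probability at least $1-e^{-k_0/3}$. If $B=\infty$, then $O_0$ is empty. The $X_i$ are almost surely distinct. We work on the intersection of these events, which does not depend on the corruption.

**Step 2. Removing the outliers.** Let $J$ be the set of corrupted indices, and let $Y_i'$ be the observed responses. Put $O=O_0\cup J$ if $k\le k_0$, and $O=O_0$ otherwise. In both cases $|O|\le3k_0$.

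Lemma A.1 provides $g=T_M(f^\circ+s)\in T_M\mathcal F(L,N)$ with

$$
g(X_i)=T_MY_i'\quad(i\in O),\qquad g(X_i)=f^*(X_i)\quad(i\notin O).
$$

At an index in $O$, no member of $T_M\mathcal F(L,N)$ has a smaller loss than $g$. Every $f\in\mathcal S_{\rho,M}(\delta_{\mathtt{opt}})$ therefore satisfies

$$
\sum_{i\notin O}\big\{\rho(Y_i'-f(X_i))-\rho(Y_i'-f^*(X_i))\big\}\le n\delta_{\mathtt{opt}}^2 .
$$

We compare this sum with $n\,\mathbb P_n(h_f-h_{f^*})$.

- For $i\notin O\cup J$, the summand is at least $(h_f-h_{f^*})(X_i,\varepsilon_i)$, by (A.1) and $\bar\rho\le\rho$.
- For $i\in J\setminus O$, the summand is at least $-\rho(A+3)\ge-2\rho(A)-9$. There are no such indices when $k\le k_0$.
- The difference $h_f-h_{f^*}$ vanishes on $O\setminus J$ and is at most $16\kappa$ on $J$.

Consequently,

$$
\mathbb P_nh_f\le\mathbb P_nh_{f^*}+\delta_{\mathtt{opt}}^2+16\kappa k_0/n+C\Delta.\tag{A.5}
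$$

**Step 3. Conclusion.** Lemma A.2 gives $11\kappa\,\mathbb EH_{f^*}\le(\delta_{\mathtt a}+1/n)^2+4\delta_{\mathtt b}^2$. Combining this with (A.3)–(A.5) and $k_0\le V$ yields

$$
\mathbb E\bar\rho(u)\lesssim\delta_{\mathtt a}^2+\delta_{\mathtt b}^2+\delta_{\mathtt{opt}}^2+\kappa(V\log n+t)/n+\Delta .
$$

Finally, $(T_1f-f_0)^2\le\min\{u^2,4\}\le2\bar\rho(u)$. ∎

### A.3 Proof of Corollary 3.1

Apply Theorem 3.1 with $t=k_0/3$. For Hampel's loss take $B=\infty$, so that $\kappa=64$. In the other cases take $B=(n/k_0)^{1/p}$, which is admissible for large $n$ by Markov's inequality. In the order listed, $\kappa$ is then of order $B$, $B^2$ and $B$.

In all four cases, $\kappa V\log n/n\lesssim(W/n)^\nu\log^2n$. For least squares, $\delta_{\mathtt b}^2\le B^{1-p}\lesssim(W/n)^\nu$. Also $\delta_{\mathtt a}^2\lesssim W^{-2\gamma}\log^{4\gamma}n$. The choice of $W$ makes $W^{-2\gamma}\asymp(W/n)^\nu\asymp r_n^2$. ∎

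## B Proofs for the Sawtooth

### B.1 Proof of Lemma 4.1

On an interval where all earlier layers are affine, each neuron creates at most one breakpoint. A layer thus multiplies the number of intervals by at most $N+1$. This proves the first claim.

Let $m=N+1/2$. Define $z:[0,1]\to[0,1]$ to start at $0$ and alternate between $0$ and $1$ over $N+1$ affine pieces, with slopes $2m,-m,m,-m,\dots$. The lengths of the pieces sum to $1/(2m)+N/m=1$.

Let $b_1<\dots<b_N$ be the breakpoints, and let $a_j$ be the jump in slope at $b_j$. Then $z(u)=2mu+\sum_ja_j\sigma(u-b_j)$, with $|a_j|\le3m\le4N$ and $a_3=-2m$. The identity $\sigma(v)=\sigma(-v)+v$ cancels the linear term:

$$
z(u)=2mb_3+a_3\sigma(b_3-u)+\sum_{j\ne3}a_j\sigma(u-b_j).
$$

So $z$ needs only $N$ neurons. The function $w(x)=2z^{\circ L}(x_1)-1$, where $z^{\circ L}$ is the $L$-fold composition, belongs to $\mathcal F(L,N)$ and has the required $K$ pieces.

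Each of its $L+1$ weight matrices has at most $N^2$ nonzero entries, all of magnitude at most $8N$. To obtain $Aw$, multiply every matrix by $A^{1/(L+1)}$ and the $l$-th bias vector by $A^{l/(L+1)}$. This gives the bound on $\Omega$. ∎

### B.2 Proof of Theorem 4.3

By Fubini's theorem we may fix $x_2,\dots,x_d$. We then regard $f$ as a function of $x_1$ with at most $K-1$ breakpoints.

Call the $K$ components of $\{|w|<1/2\}$ *slope zones*. Call the $K-1$ components of $\{|w|>1/2\}$ that contain a breakpoint of $w$ *peak zones*. These $2K-1$ open intervals are disjoint, so $f$ is affine on at least $K$ of them.

Within one piece of $w$, an interval of $w$-values of length $1/8$ has $Q_1$-mass $1/(16K)$. Call a zone *costly* if its missed points have at least this mass.

*Peak zones.* Suppose that $f$ is affine on a peak zone, say one where $w>1/2$. Consider the two intervals of the zone on which $1/2<w<5/8$, and an interval between them on which $7/8<w<1$. If each contained a point that is not missed, $f$ would be below $3A/4$ at the outer two points and above $3A/4$ at the middle one. An affine function cannot do this, so the zone is costly. The case $w<-1/2$ is symmetric.

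*Slope zones.* Suppose that $f=\alpha+\beta w$ on a slope zone that is not costly. Then the zone has points that are not missed, with values $w_1\in(-1/2,-3/8)$ and $w_2\in(3/8,1/2)$. Hence

$$
\beta(w_2-w_1)\ge A(w_2-w_1)-A/4>A/2 .
$$

As $w_2-w_1<1$, we get $\beta>A/2$. Call such a zone *steep*.

Let $\xi$ be the $Q_1$-mass of all missed points. At most $16K\xi$ zones are costly, so at least $K(1-16\xi)$ slope zones are steep.

In a steep zone, the values of $w$ with $|\alpha+\beta w|<A\eta/4$ form an interval of length at most $\eta$. Under $Q_\eta$, each slope zone has mass $1/K$, and within it $w$ is uniform on an interval of length $2\eta$. Therefore $Q_\eta(|f|\ge A\eta/4)\ge(1-16\xi)/2$. ∎

## C Proofs of the Lower Bounds

### C.1 The design

We use the following form of the VC inequality. For a class of sets of VC dimension $v$ and $m$ independent draws from a law $Q$, the empirical masses are uniformly within $C\sqrt{v/m}+s$ of the $Q$-masses with probability at least $1-e^{-2ms^2}$.

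The set of points missed by $f$ is $\{f>Aw+A/8\}\cup\{-f>-Aw+A/8\}$. As $f$ ranges over $\mathcal F(L,N)$, these sets form a class of VC dimension at most $CV$. So do the sets $\{f\ge3/4\}$.

We fix $c_1\ge16$ so large that the following holds whenever $k\ge c_1V$ and $m\ge k/4$. For either class, the uniform deviation is at most $1/64$ with probability at least $1-e^{-k/c_1}$.

Given $c_1V\le k\le n$, $A>0$ and $0<\eta\le1/2$, define

$$
\mu=\Big(1-\frac k{2n}\Big)Q_\eta+\frac k{2n}\,Q_1.\tag{C.1}
$$

Generate each $X_i$ by first drawing its mixture component. Let $J$ be the set of indices drawn from $Q_1$. Then $|w(X_i)|\le\eta$ for $i\notin J$.

**Lemma C.1.** *There is an event $\mathcal E$, determined by $J$ and the covariates, with $\mathbb P(\mathcal E)\ge1-3e^{-k/c_1}$, on which the following hold:*

- *$k/4\le|J|\le k$;*
- *every $f\in\mathcal F(L,N)$ that misses at most $|J|/64$ of the points $X_i$, $i\in J$, satisfies $\mu(|f|\ge A\eta/4)\ge1/8$.*

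*Proof.* The size of $J$ is binomial with mean $k/2$. By Chernoff's bound, the first claim fails with probability at most $2e^{-k/16}$.

Given $J$, the points it indexes are independent draws from $Q_1$. By the choice of $c_1$, outside a further event of probability $e^{-k/c_1}$, every such $f$ misses a set of $Q_1$-mass at most $1/32$. Theorem 4.3 then gives $Q_\eta(|f|\ge A\eta/4)\ge1/4$. The claim follows from $\mu\ge Q_\eta/2$. ∎

### C.2 Proof of Theorem 4.1

Use the design (C.1) with $A=(10n)^{15}$ and $\eta=4/A$.

**Step 1. A sufficient condition.** We show that on $\mathcal E$ the sample is ruinous whenever

$$
|Y_i-Aw(X_i)|\le1\quad(i\in J),\qquad |Y_i|\le n^2\quad(i\notin J).\tag{C.2}
$$

Under (C.2), all residuals of the network $Aw$ have magnitude at most $n^2+4\le2n^2$. Since $L\ge2$ and $(L+1)N^4\le V^2\le n^2$, Lemma 4.1 parametrizes this network with $\Omega\le64n^2A^{2/3}$. Any $\theta$ as in Definition 4.1 therefore satisfies

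$$
\hat{\mathcal R}(f_\theta)\le\rho(2n^2)+\big(64n^2A^{2/3}+1\big)\rho(1)\le66\,n^2A^{2/3}\rho(2n^2).\tag{C.3}
$$

Suppose that $f_\theta$ misses some $X_i$ with $i\in J$. Its residual there exceeds $A/8-1\ge A/16$ in magnitude. Convexity and $\rho(0)=0$ give

$$
\hat{\mathcal R}(f_\theta)\ge\frac{\rho(A/16)}n\ge\frac A{32n^3}\,\rho(2n^2).
$$

This contradicts (C.3), because $A^{1/3}=10^5n^5>32\cdot66\,n^5$.

So $f_\theta$ misses none of these points, and Lemma C.1 gives $\mu(|f_\theta|\ge1)\ge1/8$. On that set $|T_1f_\theta-f_0|\ge1/2$. Hence $\operatorname{err}(f_\theta)\ge32^{-1/2}>1/6$.

**Step 2. Claim (1).** Since $\mathbb E|Y|\le3/2$, Markov's inequality gives $\max_i|Y_i|\le n^2$ with probability at least $1-2/n$. On the intersection of this event with $\mathcal E$, replace $Y_i$ by $Aw(X_i)$ for $i\in J$. At most $k$ responses change, and (C.2) holds.

**Step 3. Claim (2).** Since $k/c_1\ge V>64$, we have $\mathbb P(\mathcal E)\ge1/2$. Condition on $J$ and the covariates, within $\mathcal E$.

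For each $i\in J$, the requirement in (C.2) asks $\varepsilon_i$ to fall in an interval of length $2$ inside $[-A-2,A+2]$. This has probability at least $2a(A+3)^{-q}$. The requirements for $i\notin J$ hold together with probability at least $1-2/n\ge1/2$. By independence, the sample is ruinous with probability at least

$$
\tfrac14\big\{2a(A+3)^{-q}\big\}^k\ge\exp(-c_2V\log n).\qquad∎
$$

### C.3 Proof of Theorem 4.2

Use (C.1) with $\eta=2^{-7}\delta/A$. On $\mathcal E$, replace $Y_i$ by $Aw(X_i)$ for $i\in J$. Then $\hat{\mathcal R}(Aw)\le\rho(A\eta)=2^{-15}\delta^2$. Every $f\in\mathcal S_{\rho,\infty}(2^{-8}\delta)$ thus satisfies

$$
n\hat{\mathcal R}(f)\le2^{-14}n\delta^2\le2^{-14}k\rho(A).
$$

By (2.1), each missed point with index in $J$ contributes at least $\rho(A)/64$ to the left side. There are therefore at most $k/256\le|J|/64$ such points. Lemma C.1 gives $\mu(|f|\ge2^{-9}\delta)\ge1/8$, and so $\operatorname{err}(f)\ge2^{-11}\delta$. ∎

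### C.4 Proof of Proposition 4.1

Let $k=\lceil c_1V\rceil$. By the choice of $c_1$, with probability at least $1/2$ every network with $f(X_i)\ge3/4$ for all $i\le k$ has $\mu(f\ge3/4)\ge1/2$.

Given the covariates, consider the event that $Y_i\in[n^4,n^4+2]$ for $i\le k$ and $|Y_i|\le n^2$ for $i>k$. Its probability is at least $\frac12\{2a(n^4+4)^{-q}\}^k$. After enlarging $c_2$ if necessary, both events occur with probability at least $\exp(-c_2V\log n)$.

On these events, let $f\in\mathcal S_{\rho,1}(1)$ and write $f_i=f(X_i)\in[-1,1]$. Comparison with the constant function $1$ gives

$$
n\ge\sum_{i=1}^n(1-f_i)\Big(Y_i-\frac{1+f_i}2\Big)\ge(n^4-1)\sum_{i\le k}(1-f_i)-2n(n^2+1).
$$

Since $n\ge16$, this forces $f_i\ge3/4$ for every $i\le k$. Thus $f-f_0\ge1/4$ on a set of mass at least $1/2$, and $\operatorname{err}(f)>1/6$. ∎

### C.5 Proof of Proposition 4.2

Put $A=(n/k_0)^{1/p}$. Let $\varepsilon$ take each of the values $\pm A$ with probability $k_0/(2n)$, and the value $0$ otherwise. With probability at least $1-2e^{-k_0/8}$, the number of nonzero responses lies in $[k_0/2,2k_0]$.

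By Lemma A.1, there is a network $f=\delta+s$ that interpolates the nonzero responses. It equals $\delta$ at the other sample points and on at least half of the cube. Hence $\operatorname{err}(f)\ge\delta/2$, and

$$
\hat{\mathcal R}(f)\le\frac{\delta^2}2\le\frac{k_0\rho(A)}{2n}\le\hat{\mathcal R}(f_0).
$$

Since the loss is nonnegative, $f\in\mathcal S_{\rho,\infty}(\delta)$. ∎
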